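\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{axiom}{Axiom}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Ccliq}{\mathcal{C}_{cliq}}
\newcommand{\Chost}{\mathcal{C}_{host}}
\newcommand{\Cgrow}{\mathcal{C}_{grow}}
\newcommand{\Cscomp}{\mathcal{C}_{scomp}}
\newcommand{\A}{\mathit{A}}
\newcommand{\Mon}{\mathit{Mon}}
\newcommand{\Emb}{\mathit{Emb}}
\newcommand{\WC}{\mathit{WC}}
\newcommand{\SA}{\mathit{SA}}
\newcommand{\SAp}{\mathit{SA'}}
\newcommand{\GS}{\mathit{GS}}
\newcommand{\SGS}{\mathit{SGS}}

\begin{document}
\title{Communities in Preference Networks:\\
A Short Route to an Ideal Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
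\maketitle

\begin{abstract}
The main theorem of Zeng et al.\ (2016) offers a community function on
preference networks that is consistent, constructive, samplable and
enumerable, and whose communities can overlap. We give a short direct
proof that such a function exists. Call a member of a set $S$ a host if
her top $|S|$ choices are exactly $S$, and accept $S$ if each member
prefers some host to all outsiders. This rule satisfies both the original
and the refined axioms, and its communities in a network of size $n$ can
be listed in time $O(n^4)$. A change of function is unavoidable, because
the one named by Zeng et al.\ violates the Embedding axiom. We prove that
their function has all the other required properties, and that hosts
repair it.
\end{abstract}

\section{Introduction}
\noindent
A method for detecting communities presupposes an answer to the question
of what a community is. One way to answer it is to write down axioms and
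then look for rules that obey them and can be computed. This paper is
about such rules when communities may overlap and each individual ranks
all the individuals.

Kleinberg \cite{kleinberg} proved that three plausible axioms for
clustering are incompatible. Balcan et al.\ \cite{balcan} studied
communities determined by the rankings of their own members. In that
model, Borgs et al.\ \cite{borgs,borgsfull} gave axioms that can be
satisfied together. However, their most selective rule admits only nested
or disjoint communities, and their most inclusive rule is coNP-complete
to check. They asked for a natural consistent rule with efficient
algorithms.

Zeng et al.\ \cite{zeng} strengthened the group stability axiom and posed
the question for both axiom systems. Their main result
\cite[Theorem~17]{zeng} states that a function $\Cgrow\cap\Cscomp$
answers both versions. Its proof, the only one we know of, uses an
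intersection lemma, an algorithm for testing stability, a procedure for
growing cliques, a bound on the number of cliques, and a recursive
construction of networks with $\Omega(n\log n)$ communities.

Our contributions are the following.
\begin{enumerate}
\item We solve both problems in full with a function $\Chost$
(Theorem~\ref{thm:main}). The proof needs none of the five ingredients
above. A host certifies stability and also reveals the community as a
prefix of her ranking, so one notion yields both the axioms and the
algorithms.
\item We show that the largest possible number of communities of $\Chost$
is $\Theta(n^2)$.
\item We show that \cite[Theorem~17]{zeng} is false for the particular
function it names, which violates one of the two inclusions in the
Embedding axiom. We prove the rest of that statement, and show that all
of it holds once $\Cscomp$ is replaced by $\Chost$
(Theorem~\ref{thm:grow}).
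\end{enumerate}

Several ideas come from earlier work. Listing polynomially many
candidates and filtering them is the plan of \cite{zeng}. Searching for
communities from the top choices of individual members goes back to
\cite{balcan}. A host is an ordinal analogue of a follower in
\cite{leader}, a vertex whose closed neighborhood is its community.

Section~\ref{sec:pre} states the axioms and the problems.
Section~\ref{sec:host} contains the whole proof of the main theorem.
Section~\ref{sec:grow}, on which that proof does not depend, treats the
function of \cite{zeng}. Section~\ref{sec:con} concludes. No proof relies
on a cited result.

\section{Preliminaries}\label{sec:pre}
The notions in this section are those of \cite{borgs,borgsfull,zeng}.

\subsection{Preference networks}
A \emph{preference network} $N=(V,\Pi)$ consists of a set $V$ of $n\ge1$
individuals and, for each $s\in V$, a bijective ranking
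$\pi_s:V\to\{1,\dots,n\}$. We display rankings as lists, best first, and
write $u\succ_s v$ if $\pi_s(u)<\pi_s(v)$. A \emph{prefix} of $\pi_s$ is
the set of its first $k$ entries, where $1\le k\le n$.

A \emph{community function} $\C$ assigns to each $N$ a family $\C(N)$ of
non-empty subsets of $V$, its \emph{communities}. Functions are
intersected and compared network by network. The \emph{outsiders} of $S$
are the elements of $V-S$. A \emph{clique} is a non-empty set that is a
prefix of the ranking of each of its members, and $\Ccliq(N)$ is the
family of cliques.

Two sets \emph{overlap nontrivially} if they meet and neither contains
the other. Cliques never do, since two cliques with a common member are
prefixes of one ranking.

\begin{example}[\cite{zeng}]\label{ex:village}
Let $V=\{1,\dots,6\}$, with $\pi_1=\pi_2=\pi_3=[123456]$ and
$\pi_4=\pi_5=\pi_6=[456123]$. Both $\{1,2,3\}$ and $\{4,5,6\}$ are
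cliques.
\end{example}

\subsection{Existing axioms}
Let $G$ and $X$ be disjoint non-empty sets. An individual $s$
\emph{group-prefers} $X$ to $G$ if some bijection $f:G\to X$ has
$f(g)\succ_s g$ for all $g\in G$. She \emph{weakly prefers} $X$ to $G$ if
she group-prefers her top $k$ elements of $X$ to her top $k$ elements of
$G$, where $k=\min(|G|,|X|)$. The empty set is never weakly preferred;
otherwise $\WC$ and $\SGS$ below would contradict each other.

\begin{axiom}[Anonymity, $\A$]
Permuting the labels of the individuals permutes the communities
accordingly.
\end{axiom}

\begin{axiom}[Monotonicity, $\Mon$]
A community $S$ remains one under any change of rankings that preserves
every comparison $u\succ_s v$ with $s,u\in S$ and $v\in V$.
\end{axiom}

\begin{axiom}[Embedding, $\Emb$]
If $N'=(V',\Pi')$ has $V'\subseteq V$ and $\pi'_s(u)=\pi_s(u)$ for all
$s,u\in V'$, then $\C(N')=\C(N)\cap2^{V'}$.
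\end{axiom}

The hypothesis of $\Emb$ says that each $s\in V'$ obtains $\pi_s$ by
appending $V-V'$ to the bottom of $\pi'_s$.

\begin{axiom}[World Community, $\WC$]
The set $V$ is always a community.
\end{axiom}

\begin{axiom}[Self-Approval, $\SA$]
For each community $S$ and each set $X$ of $|S|$ outsiders, some $s\in S$
does not group-prefer $X$ to $S$. The case $|S|=1$, which says that a
community $\{s\}$ has $\pi_s(s)=1$, is called $\SAp$.
\end{axiom}

\begin{axiom}[Group Stability, $\GS$]
For each community $S$, each non-empty $G\subsetneq S$ and each set $X$
of $|G|$ outsiders, some $s\in S-G$ does not group-prefer $X$ to $G$.
\end{axiom}

\begin{axiom}[Strong Group Stability, $\SGS$]
Each community $S$ is \emph{strongly group-stable}: for each non-empty
$G\subsetneq S$, some $s\in S-G$ does not weakly prefer $V-S$ to $G$.
\end{axiom}

\subsection{Problems}
The two axiom systems are
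\begin{align*}
\mathcal{A}&=\{\A,\Mon,\WC,\Emb,\GS,\SAp\},\\
\mathcal{SA}&=\{\A,\Mon,\WC,\Emb,\SGS,\SAp\}.
\end{align*}
A function $\C$ is \emph{constructive} if membership in $\C(N)$ is
decidable in polynomial time. It is \emph{samplable} if a random element
of $\C(N)$ can be drawn in polynomial time; our samples will be uniform.
It is \emph{enumerable} if $\C(N)$ can be listed in time $O(n^c|\C(N)|)$
for a constant $c$.

\begin{problem}[$\mathcal{A}$\textbf{CCSE}]\label{prob:a}
Give a natural function, other than $\Ccliq$, that satisfies
$\mathcal{A}$ and is constructive, samplable and enumerable.
\end{problem}

\begin{problem}[$\mathcal{SA}$\textbf{CCSE}]\label{prob:sa}
Do the same for $\mathcal{SA}$, with a function that has nontrivially
overlapping communities in some network.
\end{problem}

\begin{remark}
These are the formulations of \cite{zeng}. They include neither the
stability under perturbations studied by Borgs et al.\ nor the two
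further axioms of the preprint \cite{borgsfull}. The word ``natural'' is
informal, as it is there.
\end{remark}

\section{Constructing a community function}\label{sec:host}

\subsection{Backing and hosts}
In a clique, every member regards the set as exactly her own circle. We
ask this only of some members, and ask the others to be attached to one
of them.

\begin{definition}[$\Chost$]
Let $S\subseteq V$ be non-empty and $s,u\in S$. We say that $s$
\emph{backs} $u$ if $u\succ_s v$ for all $v\in V-S$. A \emph{host} of $S$
is a member who backs every member, herself included; equivalently, $S$
is a prefix of her ranking. We put $S\in\Chost(N)$ if and only if
\emph{every member of $S$ backs a host of $S$}.
\end{definition}

The rule has no parameters, and it accepts every clique. In
Example~\ref{ex:village}, the hosts of $\{1,2,3,4\}$ are $1$, $2$ and
$3$. Individual $4$ prefers the outsider $5$ to all of them, so this set
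is rejected.

\subsection{$\Chost$: an ideal community function}

\begin{theorem}\label{thm:main}
The function $\Chost$ satisfies all the axioms of Section~\ref{sec:pre}
and allows nontrivially overlapping communities. Membership can be
decided in time $O(n^2)$. There are at most $n^2$ communities, and they
can be listed, or one of them drawn uniformly, in time $O(n^4)$. Hence
$\Chost$ solves Problems \ref{prob:a} and~\ref{prob:sa}.
\end{theorem}

\begin{proof}
\textbf{Structural axioms:}
The definition does not refer to labels, which gives $\A$. The set $V$ is
a clique, which gives $\WC$. A change allowed by $\Mon$ preserves every
backing within $S$, so hosts remain hosts and keep their backers. For
$S\subseteq V'$, appending outsiders to the bottom of the rankings does
not alter who backs whom in $S$, which gives $\Emb$.

\textbf{Stability:}
Let $S\in\Chost(N)$ and $\emptyset\ne G\subseteq S$. Suppose that $s$
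backs a member of $G$. Then her favorite in $G$ cannot be matched to an
outsider she likes better. So she neither group-prefers nor weakly
prefers any set of outsiders to $G$.

For $G=S$, every member is such an $s$, which gives $\SA$ and $\SAp$. For
$G\ne S$ we need such an $s$ in $S-G$. If $S-G$ contains a host, she
backs all of $G$. Otherwise all hosts lie in $G$, and any member of $S-G$
backs one of them. This gives $\GS$ and $\SGS$.

\textbf{Complexity:}
To test $S$, first find the rank of each member's favorite outsider
($n+1$ if there is none). Whether $s$ backs $u$ is then one comparison,
so the test takes time $O(n^2)$.

Every community has a host, and so is one of the at most $n^2$ prefixes
of the rankings. Test them all, and output an accepted set only when it
comes from its lowest-numbered host. This lists $\Chost(N)$ without
repetition in time $O(n^4)$. The list is non-empty, so $\Chost$ is
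enumerable, and a random entry is a uniform sample.

\textbf{Overlap:}
Lemma~\ref{lem:many} below gives nontrivially overlapping communities.
In particular $\Chost\ne\Ccliq$.
\end{proof}

The remaining example is a cyclic variant of the heroes and sidekicks of
\cite[Lemma~10]{zeng}, who credit the idea to \cite{borgs}.

\begin{lemma}\label{lem:many}
Let $n\ge4$ and $m=\lfloor n/2\rfloor$. In some network of size $n$,
$\Chost$ has at least $m(m-1)$ communities, two of which overlap
nontrivially.
\end{lemma}

\begin{proof}
Let $V$ be the disjoint union of $\mathbb{Z}_m$ and a set $K$ of size
$n-m$, and choose distinct $h_0,\dots,h_{m-1}\in K$. Let everyone rank
$K$ first, and let $h_i$ continue with $i,i+1,\dots,i+m-1$ modulo $m$.
For $1\le t<m$, the set $K\cup\{i,\dots,i+t-1\}$ has the host $h_i$, whom
all its members back. These $m(m-1)$ sets are distinct, and $K\cup\{0\}$
and $K\cup\{1\}$ overlap nontrivially.
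\end{proof}

\section{Repairing $\Cgrow\cap\Cscomp$}\label{sec:grow}
Both problems are now solved. This section determines what is true of the
function named in \cite[Theorem~17]{zeng}.

\subsection{The corrected statement}

\begin{definition}[\cite{zeng}]
A set $S$ is \emph{harmonious} if, whenever $u\in S$ and $v\notin S$, a
strict majority of $S-\{u\}$ prefer $u$ to $v$. We put $S\in\Cgrow(N)$ if
there is a chain $S_0\subset\dots\subset S_t=S$, with $t\ge0$, in which
$S_0$ is a clique and each later set is harmonious and has exactly one
new member. The family $\Cscomp(N)$ consists of the strongly group-stable
sets, except for singletons $\{s\}$ with $\pi_s(s)\ne1$.
\end{definition}

\begin{theorem}\label{thm:grow}
The function $\Cgrow\cap\Chost$ is contained in $\Cgrow\cap\Cscomp$ and
solves Problems \ref{prob:a} and~\ref{prob:sa}. The function
$\Cgrow\cap\Cscomp$ meets every requirement of both problems except the
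inclusion $\C(N')\supseteq\C(N)\cap2^{V'}$ of $\Emb$, which it violates.
\end{theorem}

\begin{proof}
We use Theorem~\ref{thm:main} and Lemmas \ref{lem:grow}
and~\ref{lem:scomp} below. Since $\Chost$ satisfies $\SGS$ and $\SAp$, it
is contained in $\Cscomp$. An intersection inherits $\A$, $\Mon$, $\WC$
and either inclusion of $\Emb$ when both factors have them. It inherits
$\GS$, $\SGS$ and $\SAp$ from a single factor. Filtering the list of
$\Cgrow(N)$ lists either intersection in polynomial time, so both are
constructive, samplable and enumerable.

\textbf{Overlap:}
Take $V=\{1,\dots,8\}$ and
\begin{align*}
\pi_1=\pi_2=\pi_3&=[12345678], & \pi_4&=[45123678],\\
\pi_6=\pi_7=\pi_8&=[87654321], & \pi_5&=[54876321].
\end{align*}
The set $\{1,2,3\}$ is a clique. In $\{1,\dots,4\}$ and in
$\{1,\dots,5\}$, all members but one are hosts. Both sets are therefore
harmonious, with majorities of at least $2/3$ and $3/4$. In the second
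set, the only non-host $5$ backs the host $4$. So $\{1,\dots,5\}$ is a
community of both intersections. By the symmetry $i\mapsto9-i$, so is
$\{4,\dots,8\}$.

\textbf{Failure of $\Emb$:}
Let $N'$ be the network of Example~\ref{ex:village}. Form $N$ by adding
an individual $7$, whose own ranking is arbitrary and whom the others
rank last. In both networks $S=\{1,2,3,4\}$ extends the clique
$\{1,2,3\}$ and has the hosts $1,2,3$. As above, it lies in $\Cgrow$.

A host never weakly prefers the outsiders to a subset of $S$. So strong
group stability depends only on $G=\{1,2,3\}$ and on individual $4$. In
$N'$ we have $k=2$, and she group-prefers $\{5,6\}$ to $\{1,2\}$. In $N$
we have $k=3$, and she does not group-prefer $\{5,6,7\}$ to $G$, because
she ranks $7$ last. Thus $S$ is a community of $\Cgrow\cap\Cscomp$ in $N$
but not in $N'$.
\end{proof}

\begin{remark}
The step of \cite{zeng} that fails is in the proof of the intersection
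lemma (Lemma~8 there), where $\Cscomp$ is taken to satisfy $\Emb$.
Appending outsiders can increase $k=\min(|G|,|V-S|)$ and so destroy a
weak preference. Backing is insensitive to this.
\end{remark}

\subsection{Properties of the two factors}
It remains to prove the two lemmas. The unique extension argument in the
first and the greedy test in the second are due to Zeng et al.\
\cite{zeng}. The comparison of sorted lists is as in
\cite[Proposition~1]{borgsfull}.

\begin{lemma}\label{lem:grow}
The function $\Cgrow$ satisfies $\A$, $\Mon$, $\WC$ and $\Emb$, and
$\Cgrow(N)$ can be listed in time polynomial in $n$.
\end{lemma}

\begin{proof}
Labels play no role and $V$ is a clique, so $\A$ and $\WC$ hold. A chain
ending in $S$ requires only that enough comparisons $u\succ_s v$ with
$s,u\in S$ hold, which gives $\Mon$. For $\Emb$, let $S\subseteq V'$. The
comparisons with $v\in V'$ agree in the two networks. Those with
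$v\notin V'$ hold unanimously, and this is a strict majority because
$|S_j|\ge2$ for $j\ge1$.

The cliques are among the at most $n^2$ prefixes. If $u\ne v$ are
outsiders of $T$, then $T\cup\{u\}$ and $T\cup\{v\}$ cannot both be
harmonious, since strict majorities of $T$ would prefer $u$ to $v$ and
$v$ to $u$. So each clique starts a single maximal chain. We follow it
for at most $n$ steps, trying every outsider at each step.
\end{proof}

\begin{lemma}\label{lem:scomp}
The function $\Cscomp$ is constructive and satisfies $\A$, $\Mon$, $\WC$,
$\GS$, $\SGS$, $\SAp$ and the inclusion $\subseteq$ of $\Emb$.
\end{lemma}

\begin{proof}
Axioms $\A$, $\WC$, $\SGS$ and $\SAp$ hold by definition. Let $S\ne V$.
Say that $s\in S$ \emph{defends} a non-empty $G\subseteq S$ if she does
not weakly prefer $V-S$ to $G$. List $G$ as $g_1,g_2,\dots$ and $V-S$ as
$x_1,x_2,\dots$ in her order, and let $k=\min(|G|,|V-S|)$. If
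$x_i\succ_s g_i$ for all $i\le k$, she does not defend $G$. If
$g_i\succ_s x_i$ for some $i\le k$, she does, since $g_1,\dots,g_i$ could
be matched only to $x_1,\dots,x_{i-1}$. So she defends $G$ exactly when
\begin{quote}
for some $i$ with $1\le i\le|V-S|$, at least $i$ members of $G$ each have
fewer than $i$ outsiders above them in $\pi_s$.
\end{quote}
This condition prevents any matching of $G$ to better outsiders, which
gives $\GS$. Like the condition $\pi_s(s)=1$, it survives the changes
allowed by $\Mon$ and the appending of outsiders. This gives $\Mon$ and
the inclusion $\subseteq$ of $\Emb$, except for the set $V'$ itself. That
set is a clique of $N$, so it lies in $\Chost(N)\subseteq\Cscomp(N)$.

The condition also survives enlarging $G$. To test strong group
stability, start from each singleton $G\subseteq S$, and keep adding to
$G$ a member of $S-G$ who defends it. If a run stops short of $S$, its
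last set violates stability. Conversely, if nobody in $S-T$ defends a
non-empty $T\subsetneq S$, then a run started in $T$ never leaves $T$.
There are at most $n$ runs of at most $n$ steps, so the test takes
polynomial time.
\end{proof}

\section{Conclusion}\label{sec:con}
Requiring every member to back a host solves both the
$\mathcal{A}$\textbf{CCSE} and the $\mathcal{SA}$\textbf{CCSE} problem.
Stability follows by asking whether a subgroup contains all the hosts,
and enumeration by scanning prefixes. The same requirement repairs the
clique-growing function of Zeng et al.

Since $\Cscomp$ violates $\Emb$, it is not the largest function
satisfying $\mathcal{SA}$. We leave open whether the largest such
function is constructive.

\end{document}
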